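\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}

\title{How Accurately Must Incident Memory Be Modeled?\\
Sharp Error Bounds for Delegation under Turbulent AI Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much value does a supervisor lose by replacing the incident history of an AI agent with finitely many exponential filters? We study this question in the delegation model of Yan, Roze, Upadhyay, Tatar and Mastrolia, where a controlled Hawkes intensity drives both the jumps and the volatility of a project. They prove that the optimal value converges when the $L^1$ kernel error $\epsilon_K$ tends to zero, and their argument gives the rate $\epsilon_K^{1/3}$. We determine the optimal rates. Under weaker assumptions than theirs, the error is bounded, uniformly over controls, by the $L^2$ kernel error. In their setting this gives $\epsilon_K^{1/2}$, which cannot be improved. When the noise is bounded and nondegenerate and the true model is H\"older continuous in time, the optimal values converge at the sharp rate $\epsilon_K$, although the uniform error over controls can remain of order $\epsilon_K^{1/2}$. For uniformly H\"older approximants, the feedback computed from the filters loses $O(\epsilon_K)$ in the original system, plus a term for state estimation. No classical solution of the Bellman equation is assumed.
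\end{abstract}

\section{Introduction}

Errors made by autonomous agents arrive in clusters, so recent incidents bear on whether a human should take over. Yan et al.\ \cite{Y} formalize this decision as a switching problem. Incidents follow a Hawkes process with an effort-dependent kernel $\Phi$, and their intensity also raises the volatility of the project, an effect called \emph{turbulence}. The problem is path dependent. It becomes finite dimensional when $\Phi$ is replaced by a sum $\Phi^K$ of $K$ exponentials, which leads to our question:
\begin{quote}\itshape
For a given error in the kernel, how large can the error in the value be, and how well does the resulting policy perform in the original system?
\end{quote}

\paragraph{The known bound.}
Let $\epsilon_K$ be the $L^1$ distance between the kernels, and let $\Delta_K$ be the largest difference between the two objectives under a common control. Theorem~A.6 of \cite{Y} states that $\Delta_K\to0$ when $\epsilon_K\to0$, for uniformly bounded nonnegative kernels. Its proof gives $\Delta_K\le C\epsilon_K^{1/3}$, and the same bound for the optimal values.

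\paragraph{Why turbulence changes the rate.}
A kernel error of height one and duration $\epsilon$ changes the incident count with probability $O(\epsilon)$. Through the volatility, however, it moves the project by an amount of order $\sqrt\epsilon$. This displacement is centered. Its effect on the value is of order $\sqrt\epsilon$ at a kink of the value function and of order $\epsilon$ where the second derivative is bounded. The main work of this paper is a bound on that derivative which grows only polynomially with the number of past incidents.

\paragraph{Contributions.}
(i) A bound on $\Delta_K$ by the $L^2$ kernel error, valid for signed and unbounded kernels. It improves the exponent $1/3$ to $1/2$ (Theorem~\ref{thm:L2}).
(ii) Our main result: the linear rate $\epsilon_K$ for the optimal value under nondegenerate noise, with controlled volatility, locally Lipschitz rewards and no smoothness bound on the approximants (Theorem~\ref{thm:L1}).
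(iii) A performance bound for filter-based feedback in the original system, with an estimated state (Theorem~\ref{thm:policy}).
(iv) Lower bounds showing that the exponents in (i) and (ii) are optimal, and that no estimate of $\Delta_K$ can yield (ii) (Theorem~\ref{thm:lower}).

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:model} gives the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app}.

\section{Related Work}\label{sec:related}

\paragraph{Markovian approximation of Hawkes control.}
Khabou and Talbi \cite[Theorem~4.1]{KT} bound the value error linearly by the $L^1$ kernel error for Lipschitz rewards and subcritical kernels. Their Proposition~2.1 and Theorem~2.2 give a mean-square estimate of the form \eqref{eq:process} below for uncontrolled systems. Bielecki, Mastrolia and Yan \cite{BMY} prove convergence for control-dependent kernels, and we use their positive-part convention for signed approximants. In both papers the volatility does not depend on the intensity. That dependence is added in \cite{Y}. We show that it can destroy the linear rate, and we give conditions that restore it.

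\paragraph{Weak errors and continuous dependence.}
For stochastic Volterra equations, strong errors are controlled by the $L^2$ kernel error \cite{AK}. Bayer and Breneis \cite{BB} show that weak errors in the rough Heston model are controlled by the $L^1$ error. Their model is affine and uncontrolled, whereas ours leads to a fully nonlinear equation indexed by the incident history. Continuous dependence estimates for Bellman equations, such as \cite{JK}, use supremum norms of the coefficients, which need not be small here. Our analytic input is the interior regularity theory of \cite{W,CKS}.

\paragraph{Feedback policies.}
Li, Wang and Xi \cite{LWX} establish dynamic programming and construct near-optimal sampled feedbacks for an exponential kernel, without turbulence. Like them, we use the Poisson embedding of \cite{BM} and stop at the first unmatched arrival. Theorem~A.11 of \cite{Y} bounds the loss from inserting a state estimate into the maximizer of the Hamiltonian. That result stays within the approximate model, and assumes a classical solution and a Lipschitz Hamiltonian. We reuse its insertion argument, prove the regularity we need, and evaluate the policy under the true kernel.

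\section{From an incident kernel to a delegation value}\label{sec:model}

\subsection{Dynamics and objective}

We follow \cite[Appendix~A]{Y}. The state $S=(X,R)\in\R^2$ consists of project quality and recommendation error. The regime $I$ is $0$ under human direction and $1$ under autonomy. There are two incident types, $j\in\{1,2\}$. An action $u=(a,e,\nu)$ lies in the compact set $U=A\times E\times[0,\overline\nu]$. The effective effort $\bar e$ equals $e$ in regime $0$ and a fixed element of $E$ in regime $1$.

The noise consists of a Brownian motion $B=(W^0,W^{AI},W^R)$, Poisson measures $\Pi^j$ of intensity $dt\,d\theta\,\rho_j(dm)$, and a Poisson measure $\Pi^{\rm sw}$ of intensity $dt\,d\theta$. Each $\rho_j$ is a probability law on $\R^2$. These objects and $(S_0,I_0)$ are independent. A \emph{control} $\pi$ is a $U$-valued process, predictable for the augmented filtration $(\mathcal F_t)$ that they generate.

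The regime flips at the points of $\Pi^{\rm sw}$ with $\theta\le\nu_t$. The process $N^j$ counts the points of $\Pi^j$ with $\theta\le\lambda^j_t$, and
\begin{align}
\lambda_t&=\mu(t,\bar e_t)+\Big[\int_{(0,t)}\Phi(t-r,\bar e_t)\,dN_r\Big]_+,\label{eq:lambda}\\
dS_t&=b\,dt+\Sigma\,dB_t+\sum_j\int m\,\mathbf 1_{\{\theta\le\lambda_t^j\}}\,\Pi^j(dt,d\theta,dm).\label{eq:S}
\end{align}
Here $b$ and $\Sigma$ are evaluated at $(t,S_{t-},I_{t-},\pi_t,\lambda_t)$. The positive part is componentwise and has no effect for nonnegative kernels. The objective and the value are
\[
J^\Phi(\pi)=\E\Big[g(X_T)+\int_0^T\mathfrak r(t,S_t,I_t,\pi_t,\lambda_t)\,dt\Big],\qquad V^\Phi=\sup_\pi J^\Phi(\pi),
\]
with
\[
\mathfrak r(t,s,i,u,\ell)=r_0(t,s,i,u)-\frac\eta2\Big(|\Sigma_X(t,s,i,u,\ell)|^2+\sum_j\ell^j\int m_X^2\,\rho_j(dm)\Big).
\]
The subscript $X$ denotes the first row or coordinate, so the last term is the compensated quadratic-variation penalty. We include operating and switching costs in $r_0$.

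Intensity vectors carry the $\ell^1$ norm, and kernel matrices the induced norm. Set
\[
\overline\Phi(r)=\sup_{e\in E}\|\Phi(r,e)\|,\qquad \|\Phi\|_p=\|\overline\Phi\|_{L^p(0,T)},\qquad
\Delta(\Phi,\Psi)=\sup_\pi|J^\Phi(\pi)-J^\Psi(\pi)|.
\]
The exponential approximants and their filters are
\[
\Phi^K(r,e)=\sum_{k=1}^KQ_{K,k}(e)e^{-\beta kr},\qquad Z_t^{k,j}=\int_{(0,t]}e^{-\beta k(t-r)}\,dN_r^j.
\]
Thus $\epsilon_K=\|\Phi^K-\Phi\|_1$ and $\Delta_K=\Delta(\Phi,\Phi^K)$.

\subsection{Assumptions}

\begin{assumption}[Lipschitz data]\label{ass:basic}
All coefficients are Borel, and $0\le\mu^j\le L$. Uniformly in $(t,i,u)$, the maps $b,\Sigma$ are $L$-Lipschitz in $(s,\ell)$, the maps $b,\Sigma,r_0,g$ are bounded by $L$ at $(s,\ell)=0$, and
\[
|r_0(t,s,i,u)-r_0(t,s',i,u)|+|g(x)-g(x')|\le L(1+|s|+|s'|)|s-s'|,
\]
where $x,x'$ are the first coordinates of $s,s'$. The marks and $S_0$ have finite fourth moments.
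\end{assumption}

Let $\mathcal K_H$ be the set of Borel kernels $\Phi:[0,T]\times E\to\R^{2\times2}$ that are continuous in $e$ and satisfy $\|\Phi\|_2\le H$. The hypotheses of \cite[Theorem~A.6]{Y} imply Assumption~\ref{ass:basic} and place all the kernels in one class $\mathcal K_H$.

\begin{assumption}[Nondegenerate noise]\label{ass:nd}
There are $\Lambda\ge1$ and $\alpha\in(0,1/2)$ such that the following hold.
\begin{enumerate}
\item[(i)] $\Lambda^{-1}\mathrm{Id}\le\Sigma\Sigma^\top\le\Lambda\,\mathrm{Id}$ for all values of the arguments.
\item[(ii)] The maps $\mu,b,\Sigma,r_0$ are continuous in the action and $\alpha$-H\"older in $t$. The H\"older constant is $L$ for $\mu$ and $L(1+|s|+|\ell|)^2$ for the others.
\item[(iii)] The marks and $S_0$ have finite moments of all orders.
\end{enumerate}
\end{assumption}

We call $\Phi\in\mathcal K_H$ \emph{regular} if $\|\Phi(r,e)\|\le L$ and $\|\Phi(r,e)-\Phi(r',e)\|\le L|r-r'|^\alpha$ for all $r,r',e$. Constants denoted by $C$ depend only on $T,H,\eta,\overline\nu$ and on the constants and moments in the assumptions in force. They do not depend on $K$ or on the control.

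\section{Sharp approximation bounds}\label{sec:results}

\subsection{How large is the error under a common control?}

\begin{theorem}[Uniform approximation]\label{thm:L2}
Under Assumption~\ref{ass:basic}, for all $\Phi,\Psi\in\mathcal K_H$,
\begin{align}
\sup_\pi\E\Big[\sup_{t\le T}|S^\Phi_t-S^\Psi_t|^2+\int_0^T|\lambda^\Phi_t-\lambda^\Psi_t|^2dt\Big]&\le C\big(\|\Phi-\Psi\|_1+\|\Phi-\Psi\|_2^2\big),\label{eq:process}\\
|V^\Phi-V^\Psi|\le\Delta(\Phi,\Psi)&\le C\|\Phi-\Psi\|_2.\label{eq:L2}
\end{align}
\end{theorem}

For uniformly bounded kernels, $\|\Phi^K-\Phi\|_2^2\le C\epsilon_K$. Under the hypotheses of \cite[Theorem~A.6]{Y}, the mean-square error is therefore $O(\epsilon_K)$ and $\Delta_K=O(\epsilon_K^{1/2})$. The proof in \cite{Y} gives the exponents $2/3$ and $1/3$.

\subsection{When does the optimal value converge faster?}

\begin{theorem}[Linear rate]\label{thm:L1}
Let Assumptions~\ref{ass:basic} and~\ref{ass:nd} hold, and let $\Phi$ be regular. Then, for every $\Psi\in\mathcal K_H$,
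\[
|V^\Phi-V^\Psi|\le C\|\Phi-\Psi\|_1.
\]
In particular, $|V^{\Phi^K}-V^\Phi|\le C\epsilon_K$ for any approximants in $\mathcal K_H$.
\end{theorem}

\subsection{Does the filter policy work in the original system?}

\begin{theorem}[Policy transfer]\label{thm:policy}
Let Assumptions~\ref{ass:basic} and~\ref{ass:nd} hold. Let $\Phi\in\mathcal K_H$, and let $\Phi^K$ be regular. There is a Borel feedback $f_K$, determined by the $K$-term model alone, with the following property. Suppose that a control of the original system satisfies
\begin{equation}\label{eq:closed}
\pi_t=f_K(t,\widehat S_t,I_{t-},Z_{t-})
\end{equation}
for some predictable estimate $\widehat S$ of the state. Then
\begin{equation}\label{eq:policy}
0\le V^\Phi-J^\Phi(\pi)\le C\epsilon_K+C\,\mathcal E(\widehat S),\qquad
\mathcal E(\widehat S):=\int_0^T\frac{(\E|S_t-\widehat S_t|^2)^{\kappa/2}}{(T-t)^{(1+\kappa)/2}}\,dt.
\end{equation}
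The exponent $\kappa\in(0,1)$ depends on the same quantities as $C$.

If $\widehat S$ is updated at multiples of $\delta>0$ and held constant in between, the closed loop \eqref{eq:closed} has a unique strong solution. If each update is the current state, then $\mathcal E(\widehat S)\to0$ as $\delta\to0$, uniformly in $K$.
\end{theorem}

\begin{remark}
The simulator of \cite{Y} has diagonal covariance, with $0.16\le|\Sigma_X|\le1.22$ and recommendation volatility in $[0.025,0.18]$. Its marks are bounded, and its kernel $(1-e)A_{ij}(1+2r)^{-3/2}$ is regular. Theorem~\ref{thm:L1} thus applies whenever the frozen recommendation is Lipschitz in the state and H\"older in time. Approximating $e^{\beta r}(1+2r)^{-3/2}$ in $C^1[0,T]$ by polynomials in $e^{-\beta r}$ gives approximants that are regular with a common constant, as Theorem~\ref{thm:policy} requires.
\end{remark}

\subsection{Can the rates be improved?}

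\begin{theorem}[Lower bounds]\label{thm:lower}
There are models satisfying the hypotheses of \cite[Theorem~A.6]{Y} with the following properties.
\begin{enumerate}
\item[(a)] For one model and one sequence of approximants with $0<\epsilon_K\to0$, we have $|V^{\Phi^K}-V^\Phi|\ge c\,\epsilon_K^{1/2}$ for some $c>0$ and all large $K$. The left side of \eqref{eq:process} is at least $c\,\epsilon_K$. Every hypothesis of Theorem~\ref{thm:L1} holds except Assumption~\ref{ass:nd}(i).
\item[(b)] For the same kernels and a model satisfying Assumption~\ref{ass:nd}, we have $|V^{\Phi^K}-V^\Phi|\ge c\,\epsilon_K$ for large $K$.
\item[(c)] There are two fixed models satisfying Assumption~\ref{ass:nd} with this property. For each $T'<T$ and $M>0$ there is $c>0$ such that, for every pair of kernels with entries in $[0,M]$, at least one of the two models has
\[
\Delta(\Phi,\Psi)\ge c\,\|\overline{\Phi-\Psi}\|_{L^2(0,T')}.
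\]
\end{enumerate}
\end{theorem}

Part (c) shows that $L^2$ is the correct norm in \eqref{eq:L2} for every such pair, apart from lags close to $T$. For the kernels in (a), it gives a nondegenerate model in which $\Delta_K$ has order $\epsilon_K^{1/2}$ while the optimal values differ by $O(\epsilon_K)$.

\section{Conclusion}\label{sec:conclusion}

Under turbulence, the $L^2$ kernel error governs the objective uniformly over controls. With nondegenerate noise, the smaller $L^1$ error governs the optimal value and the performance of the filter feedback. We have not determined whether H\"older continuity in time can be dropped from Theorem~\ref{thm:L1}. The exponent $\kappa$ is not explicit, and we do not claim that it is optimal. Theorem~\ref{thm:policy} concerns the exact maximizer of the approximate Hamiltonian, so the training error of a learned policy remains a separate question.

\begin{thebibliography}{99}\small
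\bibitem{AK} A.~Alfonsi and A.~Kebaier. Approximation of stochastic Volterra equations with kernels of completely monotone type. \emph{Math. Comp.} 93, 2024.
\bibitem{App} D.~Applebaum. \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed. Cambridge University Press, 2009.
\bibitem{BB} C.~Bayer and S.~Breneis. Weak Markovian approximations of rough Heston. arXiv:2309.07023, 2023.
\bibitem{BMY} T.~R. Bielecki, T.~Mastrolia and H.~Yan. Continuous-time reinforcement learning for controlled Hawkes jump-diffusions. arXiv:2608.19151, 2026.
\bibitem{BM} P.~Br\'emaud and L.~Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.} 24:1563--1588, 1996.
\bibitem{CKS} M.~G. Crandall, M.~Kocan and A.~\'Swiech. $L^p$-theory for fully nonlinear uniformly parabolic equations. \emph{Comm. Partial Differential Equations} 25:1997--2053, 2000.
\bibitem{JK} E.~R. Jakobsen and K.~H. Karlsen. Continuous dependence estimates for viscosity solutions of fully nonlinear degenerate parabolic equations. \emph{J. Differential Equations} 183:497--525, 2002.
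\bibitem{KT} M.~Khabou and M.~Talbi. Markov approximation for controlled Hawkes jump-diffusions with general kernels. arXiv:2507.11294, 2025.
\bibitem{LWX} J.~Li, C.~Wang and F.~Xi. Dynamic programming and near-optimal feedback control for Hawkes jump-diffusions. arXiv:2612.34616, 2026.
\bibitem{W} L.~Wang. On the regularity theory of fully nonlinear parabolic equations: II. \emph{Comm. Pure Appl. Math.} 45:141--178, 1992.
\bibitem{Y} H.~Yan, J.~Roze, V.~Upadhyay, U.~Tatar and T.~Mastrolia. When should a human take back control? Optimal delegation under turbulent AI risk. arXiv:2609.32083, 2026.
\end{thebibliography}

\appendix
\section{Kernel stability and policy transfer}\label{app}

\subsection{Histories and Hawkes estimates}

A \emph{history} $h=((\tau_k,j_k))_{k\le|h|}$ is a finite list of incident times and types. Let $t_h$ be its latest time, with $t_\emptyset=0$. Write $h\oplus(t,j)$ for the history with one incident appended. The system can be started at any $t_0\ge t_h$ from $y=(s,i,h)$, by including the incidents of $h$ in \eqref{eq:lambda}. Its extended state is $Y_t=(S_t,I_t,h_t)$, and $\lambda_t=\lambda^\Phi(t,Y_{t-},\pi_t)$, where
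\[
\lambda^\Phi(t,y,u)=\mu(t,\bar e)+\Big[\sum_k\Phi(t-\tau_k,\bar e)\,\mathbf e_{j_k}\Big]_+
\]
and $\mathbf e_1,\mathbf e_2$ are the coordinate vectors. Put $w(y)=1+|s|+|h|$, $w_t=w(Y_t)$ and $n_t=|h_t|$.

\begin{lemma}[Moments]\label{lem:moments}
Let Assumption~\ref{ass:basic} hold and let $\Phi\in\mathcal K_H$. Every control gives a unique nonexplosive strong solution, and
\begin{equation}\label{eq:lambdaL2}
\|\lambda\|_{L^2(t_0,T)}\le C(1+n_T).
\end{equation}
If $p\ge2$ and the marks have finite $p$th moments, then for every stopping time $\sigma\in[t_0,T]$,
\begin{equation}\label{eq:moments}
\E\Big[\sup_{\sigma\le t\le T}w_t^p\,\Big|\,\mathcal F_\sigma\Big]\le C_pw_\sigma^p.
\end{equation}
\end{lemma}

\begin{proof}
The control determines $I$. The process $N$ is then built one incident at a time, up to a possible explosion. We have $|\lambda_t|\le2L+\sum_{\tau_k<t}\overline\Phi(t-\tau_k)$, so Minkowski's inequality gives \eqref{eq:lambdaL2}. For $t\ge\sigma$, Fubini's theorem and Cauchy--Schwarz give
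\[
\int_\sigma^t|\lambda_r|\,dr\le C(1+n_\sigma)+\int_\sigma^t\overline\Phi(t-r)(n_r-n_\sigma)\,dr\le C(1+n_\sigma)+H\Big(\int_\sigma^tn_r^2\,dr\Big)^{1/2}.
\]
Let $G_t$ be the sum of $1+|m|$ over the incidents in $(\sigma,t]$, with $G_t=0$ for $t\le\sigma$. Then $n_t\le n_\sigma+G_t$. Write $\E_\sigma$ for expectation given $\mathcal F_\sigma$. Kunita's moment inequality for Poisson integrals \cite[Theorem~4.4.23]{App} yields
\[
\E_\sigma G_t^p\le C_p\Big(1+\E_\sigma\Big(\int_\sigma^{t\vee\sigma}|\lambda_r|\,dr\Big)^p\Big)\le C_p(1+n_\sigma)^p+C_p\int_{t_0}^t\E_\sigma G_r^p\,dr.
\]
The same inequality holds for the system stopped at its $k$th new incident, where all terms are finite. Gronwall's lemma and $k\to\infty$ give $\E_\sigma G_T^p\le C_p(1+n_\sigma)^p$. Taking $\sigma=t_0$ excludes explosion.

Equation \eqref{eq:S} now has Lipschitz random coefficients, bounded by $C(1+|S_t|+|\lambda_t|)$, and its jumps after $\sigma$ have total size at most $G_T$. The Burkholder--Davis--Gundy inequality, \eqref{eq:lambdaL2} and Gronwall's lemma give \eqref{eq:moments}.
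\end{proof}

\begin{lemma}[Comparison]\label{lem:compare}
Under Assumption~\ref{ass:basic}, run two systems with kernels in $\mathcal K_H$ from $(t_0,s,i,h)$ and $(t_0,s',i,h')$, using the same control and noise. Let $\tau$ be the first time that a point is accepted by exactly one of them. Suppose that $|\lambda_t-\lambda'_t|\le\mathfrak b_t$ for $t\le\tau$, where $\mathfrak b\ge0$. Set
\[
\Gamma_t=\sup_{t_0\le r\le t}(w_r+w'_r),\qquad
\mathcal D_1=\E\Big[\Gamma_T^2\int_{t_0}^T\mathfrak b_t\,dt\Big],\qquad
\mathcal D_2=|s-s'|^2+\E\int_{t_0}^T\mathfrak b_t^2\,dt.
\]
Then the processes and the objectives $J,J'$ satisfy
\begin{gather*}
\E\Big[\sup_t|S_t-S'_t|^2+\int_{t_0}^T|\lambda_t-\lambda'_t|^2dt\Big]\le C(\mathcal D_1+\mathcal D_2),\\
|J-J'|\le C\mathcal D_1+C(\mathcal D_2\,\E\Gamma_T^2)^{1/2}.
\end{gather*}
\end{lemma}

\begin{proof}
The regimes agree at all times, and the jumps agree before $\tau$. Hence, for $t<\tau$, the difference $S_t-S'_t$ equals
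\[
\xi_t=s-s'+\int_{t_0}^{t\wedge\tau}(b-b')\,dr+\int_{t_0}^{t\wedge\tau}(\Sigma-\Sigma')\,dB_r.
\]
Both integrands are bounded by $C(|\xi_r|+\mathfrak b_r)$. Doob's inequality and Gronwall's lemma give $\E\sup_t|\xi_t|^2\le C\mathcal D_2$. By Assumption~\ref{ass:basic}, at fixed $(t,i,u)$,
\[
|\mathfrak r(s,\ell)-\mathfrak r(s',\ell')|\le C(1+|s|+|s'|+|\ell|+|\ell'|)(|s-s'|+|\ell-\ell'|).
\]
On $\{\tau>T\}$, \eqref{eq:lambdaL2} therefore bounds the difference of the total rewards by $C\Gamma_T(\sup_t|\xi_t|+\|\mathfrak b\|_{L^2})$. This event contributes the $\mathcal D_2$ terms in both estimates.

On $\{\tau\le T\}$, the total rewards and the squared differences are all at most $C\Gamma_T^2$. By \eqref{eq:moments}, $\E[\Gamma_T^2\mid\mathcal F_\tau]\le C\Gamma_\tau^2$ there. Moreover, $\Gamma_\tau\le\Gamma_{\tau-}+1+|m|$, where $m$ is the unmatched mark. Unmatched points of type $j$ arrive at rate $|\lambda^j_t-\lambda'^j_t|$. Compensation gives
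\[
\E[\Gamma_T^2\mathbf 1_{\{\tau\le T\}}]\le C\,\E\int_{t_0}^{\tau\wedge T}\Gamma_{t-}^2|\lambda_t-\lambda'_t|\,dt\le C\mathcal D_1.\qedhere
\]
\end{proof}

\subsection{Approximation under a common control}

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
Apply Lemma~\ref{lem:compare}, conditionally on the common initial data, with
\begin{equation}\label{eq:b}
\mathfrak b_t=\int_{(0,t)}\overline{\Phi-\Psi}(t-r)\,dn_r.
\end{equation}
This choice is valid because the histories agree before $\tau$ and the positive part is $1$-Lipschitz. Pathwise, $\|\mathfrak b\|_{L^p}\le n_T\|\Phi-\Psi\|_p$ for $p=1,2$. By \eqref{eq:moments}, $\mathcal D_1\le Cw_0^3\|\Phi-\Psi\|_1$ and $\mathcal D_2\le Cw_0^2\|\Phi-\Psi\|_2^2$. Take expectations and use $\|\cdot\|_1\le\sqrt T\|\cdot\|_2$.
\end{proof}

\subsection{Regularity of the history-dependent value}

In this subsection and the next, Assumptions~\ref{ass:basic} and~\ref{ass:nd} hold and $\Phi$ is regular. The exponent $q$, like $C$, may increase from line to line. Let $v(t,y)$ be the value of the $\Phi$-system started from $(t,y)$, over controls predictable for the noise increments after $t$. An \emph{event} is an incident or a switch.

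\begin{lemma}[Continuity]\label{lem:cont}
We have $|v(t,y)|\le Cw(y)^2$ and, for $t\le t'\le T$,
\begin{equation}\label{eq:dpp}
v(t,y)=\sup_\pi\E\Big[\int_t^{t'}\mathfrak r\,dr+v(t',Y_{t'})\Big].
\end{equation}
Let $y=(s,i,h)$ and $y'=(s',i,h')$, where $h,h'$ have the same list of types and corresponding times differ by at most $\delta$. For $t\ge t_h$ and $t'\ge t_{h'}$,
\begin{equation}\label{eq:cont}
|v(t,y)-v(t',y')|\le C\big(w(y)+w(y')\big)^q\big(|s-s'|+\delta^\alpha+|t-t'|^{1/2}\big).
\end{equation}
\end{lemma}

\begin{proof}
The growth bound follows from Lemma~\ref{lem:moments}. Lemma~\ref{lem:compare}, with equal kernels and $\mathfrak b_t=L|h|\delta^\alpha$, proves \eqref{eq:cont} when $t=t'$. It proves the same bound for the objective of each fixed control.

For \eqref{eq:dpp}, condition on the noise up to $t'$. Freezing this noise turns $\pi$ into a control predictable for the later increments, which are independent of the past. The conditional remaining reward is thus at most $v(t',Y_{t'})$. Conversely, fix $\varepsilon>0$. The states $y$ form a countable union of subsets of Euclidean spaces. By the equicontinuity just proved, they can be partitioned into countably many Borel cells, on each of which a single control is $\varepsilon$-optimal from time $t'$. Follow any control until $t'$, and then use the control assigned to the cell of $Y_{t'}$. Letting $\varepsilon\to0$ gives the reverse inequality.

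It remains to compare $v(t,y)$ with $v(t',y)$ for $t<t'$. Since $\Phi$ is bounded, $|\lambda_r|\le Cw_r$. The integral in \eqref{eq:dpp} thus contributes at most $Cw^2(t'-t)$, where $w=w(y)$. An event occurs in $(t,t']$ with probability at most $Cw(t'-t)$. By Cauchy--Schwarz, this case contributes at most $Cw^q(t'-t)^{1/2}$ to $\E|v(t',Y_{t'})-v(t',y)|$. If no event occurs, only $S$ changes, and its continuous increment has $L^2$ norm at most $Cw(t'-t)^{1/2}$. The equal-time estimate gives the same bound for this case. The triangle inequality completes \eqref{eq:cont}.
\end{proof}

We use the following interior estimate of Evans--Krylov type. Let $Q_\varrho=[0,\varrho^2]\times\{|s|\le\varrho\}$. Let $\|\cdot\|_{\vartheta;Q}$ be the supremum norm on $Q$ plus the $\vartheta$-H\"older seminorm for the distance $|s-s'|+|t-t'|^{1/2}$.

\begin{theorem}[Interior estimate, \cite{W,CKS}]\label{thm:EK}
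Given $\vartheta\in(0,1)$ and $M\ge1$, there are $\kappa\in(0,\vartheta]$ and $C_0$ with the following property. Suppose that $M^{-1}\mathrm{Id}\le\mathsf A^u\le M\,\mathrm{Id}$ and $\|\mathsf A^u\|_{\vartheta;Q_1}+\|b^u\|_{\vartheta;Q_1}\le M$ for all $u$, and that $\sup_u\|F^u\|_{\vartheta;Q_1}<\infty$. Every continuous viscosity solution on $Q_1$ of
\begin{equation}\label{eq:bellman}
\partial_t\varphi+\sup_u\big\{\tr(\mathsf A^uD^2\varphi)+b^u\cdot D\varphi+F^u\big\}=0
\end{equation}
is of class $C^{1,2}$ on $Q_{1/2}$, and
\[
\|D^2\varphi\|_{\kappa;Q_{1/2}}\le C_0\Big(\sup_{Q_1}|\varphi|+\sup_u\|F^u\|_{\vartheta;Q_1}\Big).
\]
\end{theorem}

Without first-order terms, this is the Schauder estimate for convex equations in \cite{W}. The interior H\"older estimate for $D\varphi$ in \cite{CKS} allows $b^u\cdot D\varphi$ to be absorbed into $F^u$.

We treat incidents and switches as a source term. Define
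\begin{equation}\label{eq:F}
\begin{split}
F(t,y,u,\ell)={}&\mathfrak r(t,s,i,u,\ell)+\nu\big[v(t,s,1-i,h)-v(t,y)\big]\\
&+\sum_j\ell^j\int\big[v(t,s+m,i,h\oplus(t,j))-v(t,y)\big]\rho_j(dm).
\end{split}
\end{equation}
With $D$ denoting differentiation in $s$, and $b,\Sigma$ evaluated at $(t,s,i,u,\ell)$, set
\[
\mathcal H(t,y,u,\ell)=\tfrac12\tr(\Sigma\Sigma^\top D^2v)+b\cdot Dv+F,\qquad
\mathcal H^\Phi(t,y,u)=\mathcal H\big(t,y,u,\lambda^\Phi(t,y,u)\big).
\]

\begin{proposition}[Classical solution]\label{prop:reg}
For each $(i,h)$, the function $v(\cdot,\cdot,i,h)$ is $C^{1,2}$ on $(t_h,T)\times\R^2$ and satisfies
\begin{equation}\label{eq:HJB}
\partial_tv+\max_{u\in U}\mathcal H^\Phi(t,y,u)=0.
\end{equation}
There is $\kappa\in(0,1)$ such that, with $w=w(y)$ and for $|s-s'|\le1$,
\begin{gather}
|Dv(t,y)|\le Cw^q,\qquad |D^2v(t,y)|\le Cw^q(T-t)^{-1/2},\label{eq:hess}\\
|D^2v(t,s,i,h)-D^2v(t,s',i,h)|\le Cw^q(T-t)^{-(1+\kappa)/2}|s-s'|^\kappa.\label{eq:hessH}
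\end{gather}
\end{proposition}

\begin{proof}
Fix $(i,h)$ and put $\varphi=v(\cdot,\cdot,i,h)$. Let $\mathsf A^u,b^u,F^u$ be the functions of $(t,s)$ obtained by substituting $\ell=\lambda^\Phi(t,y,u)$ in $\frac12\Sigma\Sigma^\top$, $b$ and $F$.

\emph{Step 1: coefficients.}
The map $\lambda^\Phi$ is independent of $s$, bounded by $Cw$, and $\alpha$-H\"older in $t$ with constant $Cw$. Apply \eqref{eq:cont} to the terms of \eqref{eq:F}, taking $\delta=|t-t'|$ for the appended incident, and integrate over the mark. We obtain an exponent $q_0$ such that each $\chi\in\{\mathsf A^u,b^u,F^u\}$ satisfies
\begin{equation}\label{eq:coef}
|\chi(t,s)|\le Cw^{q_0},\qquad|\chi(t,s)-\chi(t',s')|\le Cw^{q_0}\big(|s-s'|+|t-t'|^\alpha\big)
\end{equation}
for $|s-s'|\le1$, uniformly in $u$.

\emph{Step 2: $\varphi$ is a viscosity solution of \eqref{eq:bellman}.}
Fix $(t,s)$ with $t_h<t<T$. Error terms in this step may depend on $(t,y)$, but are uniform in the control. Given $\pi$, let $\bar S$ solve \eqref{eq:S} from $(t,s)$ with the jumps removed and $(i,h)$ frozen. We claim that, as $\delta\downarrow0$,
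\begin{equation}\label{eq:expand}
\E\Big[\int_t^{t+\delta}\mathfrak r\,dr+v(t+\delta,Y_{t+\delta})\Big]
=\E\Big[\int_t^{t+\delta}F^{\pi_r}(t,s)\,dr+\varphi(t+\delta,\bar S_{t+\delta})\Big]+o(\delta).
\end{equation}

Up to the second event, the total event rate is at most $C(1+|h|)$. The interval therefore contains an event with probability $O(\delta)$, and at least two with probability $O(\delta^2)$. By H\"older's inequality and \eqref{eq:moments}, the latter case contributes $O(\delta^{3/2})$.

Consider $v(t+\delta,Y_{t+\delta})-\varphi(t+\delta,\bar S_{t+\delta})$. It vanishes if there is no event. If there is exactly one, it equals the corresponding bracket in \eqref{eq:F}, evaluated at $(t,y)$ and the realized mark, plus an error. The continuous increments of $S$ and $\bar S$ are $O(\delta^{1/2})$ in every $L^p$. By \eqref{eq:cont}, the error is then $O(\delta^\alpha)$ in every $L^p$. It occurs on a set of probability $O(\delta)$, so its expectation is $O(\delta^{\alpha+1-1/p})=o(\delta)$ for $p>1/\alpha$.

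By compensation, the expected bracket at the first event is the expected integral of the brackets against their rates, up to that event or $t+\delta$. Extending the integral to $t+\delta$ costs $O(\delta^2)$. Replacing $\lambda^\Phi(r,y,\pi_r)$ by $\lambda^\Phi(t,y,\pi_r)$ costs $O(\delta^{1+\alpha})$. Freezing the time and the extended state in the running reward costs $o(\delta)$, by the same moment bounds. This proves \eqref{eq:expand}.

Let a smooth compactly supported $\psi$ touch $\varphi$ locally from above at $(t,s)$. The process $\bar S$ leaves a fixed ball around $s$ before $t+\delta$ with probability $O(\delta^k)$ for every $k$. Hence $\E(\varphi-\psi)(t+\delta,\bar S_{t+\delta})\le o(\delta)$. Now \eqref{eq:dpp}, \eqref{eq:expand}, It\^o's formula and \eqref{eq:coef} give
\[
0\le\delta\Big(\partial_t\psi+\max_u\big\{\tr(\mathsf A^uD^2\psi)+b^u\cdot D\psi+F^u\big\}\Big)(t,s)+o(\delta).
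\]
If $\psi$ touches from below, a constant maximizing control gives the reverse inequality. Divide by $\delta$ and let $\delta\to0$.

\emph{Step 3: rescaling.}
The constant in Theorem~\ref{thm:EK} depends on the coefficient norms in an unspecified way. We therefore work at a scale on which these norms are bounded independently of $y$. Set
\[
\varrho=\tfrac12\min(1,T^{-1/2})\sqrt{T-t}\;w^{-q_0/(2\alpha)},\qquad
\widetilde\varphi(r,z)=\frac{\varphi(t+\varrho^2r,s+\varrho z)-\varphi(t,s)}{\varrho}.
\]
Then $\varrho\le1/2$ and $t+\varrho^2<T$. The function $\widetilde\varphi$ solves \eqref{eq:bellman} on $Q_1$ with coefficients $\mathsf A^u$, $\varrho b^u$ and $\varrho F^u$, evaluated at $(t+\varrho^2r,s+\varrho z)$. Since $w^{q_0}\varrho^{2\alpha}\le1$, \eqref{eq:coef} bounds their $\|\cdot\|_{2\alpha;Q_1}$ norms by $C$. By \eqref{eq:cont}, $|\widetilde\varphi|\le Cw^q$.

Theorem~\ref{thm:EK} gives $\|D^2\widetilde\varphi\|_{\kappa;Q_{1/2}}\le Cw^q$. Thus $\varphi$ is $C^{1,2}$ on $(t,s)+Q_{\varrho/2}$. On this cylinder $|D^2\varphi|\le Cw^q\varrho^{-1}$, and the $\kappa$-H\"older seminorm of $D^2\varphi$ is at most $Cw^q\varrho^{-1-\kappa}$. The interiors of these cylinders cover $(t_h,T)\times\R^2$, so \eqref{eq:HJB} holds classically. The maximum is attained by continuity in $u$.

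Substituting the value of $\varrho$ gives the Hessian bound in \eqref{eq:hess}, and \eqref{eq:hessH} for $|s-s'|\le\varrho/2$. For larger distances, \eqref{eq:hessH} follows from the Hessian bound at the two points. The gradient bound follows from \eqref{eq:cont}.
\end{proof}

\subsection{The linear rate and the loss under feedback}

We now evaluate the value function for $\Phi$ along a system with a different kernel. Define the regret of an action by
\[
\mathcal R(t,y,u)=\max_{u'\in U}\mathcal H^\Phi(t,y,u')-\mathcal H^\Phi(t,y,u)\ge0,
\]
and put $\bar v=\E\,v(0,S_0,I_0,\emptyset)$.

\begin{lemma}[Verification under a different kernel]\label{lem:verify}
Let $\Psi\in\mathcal K_H$, let $\pi$ be any control, and let $Y$ be the resulting $\Psi$-system. Then
\[
\Big|J^\Psi(\pi)-\bar v+\E\int_0^T\mathcal R(t,Y_t,\pi_t)\,dt\Big|\le C\|\Phi-\Psi\|_1.
\]
\end{lemma}

\begin{proof}
Fix $T'<T$. Apply It\^o's formula to $v(t,Y_t)$ between successive events in $[0,T']$, and add the jumps. The left endpoints are covered by continuity of $v$, since \eqref{eq:HJB} and \eqref{eq:hess} bound its derivatives there. By \eqref{eq:hess}, the growth of $v$ and Lemma~\ref{lem:moments}, the Brownian and compensated jump integrals are martingales. Take expectations and let $T'\uparrow T$. Dominated convergence applies because $(T-t)^{-1/2}$ is integrable. We obtain
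\[
J^\Psi(\pi)-\bar v=\E\int_0^T\big[\partial_tv(t,Y_t)+\mathcal H(t,Y_t,\pi_t,\lambda_t)\big]dt.
\]
By \eqref{eq:HJB}, the integrand becomes $-\mathcal R$ when $\lambda_t$ is replaced by $\lambda^\Phi(t,Y_t,\pi_t)$. For almost every $t$, these two intensities differ by at most $\mathfrak b_t$, defined by \eqref{eq:b} with the incidents of the $\Psi$-system. Since $\Sigma$ is bounded and Lipschitz, \eqref{eq:hess} gives
\[
|\mathcal H(t,y,u,\ell)-\mathcal H(t,y,u,\ell')|\le Cw(y)^q(T-t)^{-1/2}|\ell-\ell'|.
\]
Fix this $q\ge2$. It now suffices to prove
\begin{equation}\label{eq:pointwise}
\sup_{t\le T}\E[w_t^q\,\mathfrak b_t]\le C\|\Phi-\Psi\|_1.
\end{equation}

Let $\omega(t)=\E[w_t^q|\lambda_t|]$, and let $\phi\ge0$ be Borel. Condition at each incident time $\tau_k$ and use \eqref{eq:moments}. Then use $w_{\tau_k}\le w_{\tau_k-}+1+|m|$ and compensate. This gives
\begin{equation}\label{eq:conv}
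\E\Big[w_t^q\int_{(0,t)}\phi(t-r)\,dn_r\Big]\le C\,\E\sum_{\tau_k<t}\phi(t-\tau_k)w_{\tau_k}^q\le C\int_0^t\phi(t-r)\omega(r)\,dr.
\end{equation}
Minkowski's inequality and Lemma~\ref{lem:moments} give $\|\omega\|_{L^2}\le\E[\sup_tw_t^q\,\|\lambda\|_{L^2}]\le C$. Taking $\phi=\overline\Psi$ in \eqref{eq:conv}, we find $\omega(t)\le C+CH\|\omega\|_{L^2}\le C$ for every $t$. Taking $\phi=\overline{\Phi-\Psi}$ then proves \eqref{eq:pointwise}.
\end{proof}

The function $\mathcal H^\Phi$ is Borel in $(t,y)$ and continuous in $u$. It therefore has a Borel maximizer $f(t,y)$ on $\{t_h<t<T\}$, which we extend by a fixed action.

\begin{lemma}[Acting on an estimate]\label{lem:greedy}
Let $f$ be any such maximizer and let $\Psi\in\mathcal K_H$. If $\pi_t=f(t,\widehat S_t,I_{t-},h_{t-})$ in the $\Psi$-system, then
\[
\E\int_0^T\mathcal R(t,Y_t,\pi_t)\,dt\le C\,\mathcal E(\widehat S).
\]
If $\widehat S$ is constant on each interval $(k\delta,(k+1)\delta]$ and is determined by the past at $k\delta$, the closed loop has a unique strong solution. For the choice $\widehat S_t=S_{k\delta}$ and $\delta\le1$, we have $\mathcal E(\widehat S)\le C\delta^{\kappa/4}$.
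\end{lemma}

\begin{proof}
Let $y=(s,i,h)$ and $\hat y=(\hat s,i,h)$. As in \cite[Theorem~A.11]{Y}, maximality at $\hat y$ implies
\[
\mathcal R(t,y,f(t,\hat y))\le2\sup_u|\mathcal H^\Phi(t,y,u)-\mathcal H^\Phi(t,\hat y,u)|.
\]
For $|s-\hat s|\le1$, estimate the right side by \eqref{eq:hess}--\eqref{eq:coef}. For $|s-\hat s|>1$, use $\mathcal R\le2\sup_u|\mathcal H^\Phi(t,y,u)|$ instead. In both cases,
\[
\mathcal R(t,y,f(t,\hat y))\le Cw(y)^q(T-t)^{-(1+\kappa)/2}|s-\hat s|^\kappa.
\]
H\"older's inequality and \eqref{eq:moments} give the first claim.

On a sampling interval, the action depends only on time, on $(I_{t-},h_{t-})$ and on the fixed estimate. We can therefore construct $(I,N,\pi)$ one event at a time, without reference to the current $S$. The proof of Lemma~\ref{lem:moments} excludes explosion. Equation \eqref{eq:S} then determines $S$ uniquely on that interval.

Finally, $\int_{k\delta}^t|\lambda_r|\,dr\le C\sqrt\delta(1+n_T)$ on the interval, by \eqref{eq:lambdaL2}. The Brownian and Poisson isometries give $\E|S_t-S_{k\delta}|^2\le C\sqrt\delta$, which proves the last claim.
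\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:L1}]
Since $\mathcal R\ge0$, Lemma~\ref{lem:verify} gives $V^\Psi\le\bar v+C\|\Phi-\Psi\|_1$. Apply the same lemma to the sampled controls of Lemma~\ref{lem:greedy}, and let $\delta\to0$. This gives $V^\Psi\ge\bar v-C\|\Phi-\Psi\|_1$. The choice $\Psi=\Phi$ shows that $\bar v=V^\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
Apply the preceding results with $\Phi^K$ as the regular kernel and the true kernel in the role of $\Psi$. In the $K$-term model, two histories with the same filter vector $z$ at time $t$ give the same intensities under every continuation. Hence $v$, its derivatives in $s$, and $\mathcal H^{\Phi^K}$ depend on $h$ only through $z$.

The map $(t,h)\mapsto(t,z)$ is continuous on the $\sigma$-compact set $\{t_h<t<T\}$. Its range is thus Borel, and it has a Borel right inverse $(t,z)\mapsto(t,h(t,z))$. Set $f_K(t,s,i,z)=f(t,s,i,h(t,z))$, with a fixed action off the range. This maximizes $\mathcal H^{\Phi^K}$ for every history with filter vector $z$. Lemmas~\ref{lem:verify} and~\ref{lem:greedy} give
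\[
V^\Phi\le\bar v+C\epsilon_K,\qquad J^\Phi(\pi)\ge\bar v-C\epsilon_K-C\,\mathcal E(\widehat S).
\]
Subtracting proves \eqref{eq:policy}. The statements on sampling are contained in Lemma~\ref{lem:greedy}.
\end{proof}

\begin{remark}
Suppose that $\widehat S_t=(X_{t-},\widehat R_t)$ and that the Hamiltonian is $L_K$-Lipschitz in the second state coordinate, as assumed in \cite[Theorem~A.11]{Y}. The first display in the proof of Lemma~\ref{lem:greedy} then replaces $C\mathcal E(\widehat S)$ in \eqref{eq:policy} by $2L_K\int_0^T(\E|R_t-\widehat R_t|^2)^{1/2}dt$. This is the information term of \cite{Y}, now evaluated in the original system.
\end{remark}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In all the models, take $A=[-1,1]$, $E=[0,1]$, $S_0=0$, $I_0=0$, $\mu=(1,1)$ and $\eta=2$. The marks and the AI recommendation are zero, and $dR_t=-R_t\,dt+dW_t^R$. The reward $r_0$ consists of the switching costs only. Put $\gamma(x)=2-(1+x)^{-1}$ for $x\ge0$.

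For (a) and (b), let $\Phi=0$ and $\Phi^K(r,e)=e^{-\beta Kr}\operatorname{diag}(1,0)$. Then $\epsilon_K\sim(\beta K)^{-1}$. The excess intensity $\xi_t=\lambda^{K,1}_t-1\ge0$ does not depend on the control or on $B$. With probability $1-e^{-T/2}$, an incident of type $1$ occurs by time $T/2$. On that event, for large $K$,
\begin{equation}\label{eq:spike}
\xi_t\ge e^{-1}\quad\text{on an interval of length }(\beta K)^{-1}.
\end{equation}
Also $\E\|\xi\|_{L^2}^2\le\|\Phi^K\|_2^2\,\E n_T^2\le C/K$.

\emph{(a)} Take $dX_t=(\lambda^1_t-1)_+\,dW_t^{AI}$ in both regimes, and $g(x)=|x|$. The control affects the objective only through the switching costs, so $\nu=0$ is optimal and $V^\Phi=0$. In the $K$-term model, $X_T$ is a centered Gaussian with variance $\|\xi\|_{L^2}^2$ given the Poisson measures. By \eqref{eq:spike},
\[
V^{\Phi^K}=\sqrt{2/\pi}\;\E\|\xi\|_{L^2}-\E\|\xi\|_{L^2}^2\ge cK^{-1/2}-CK^{-1}.
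\]
The left side of \eqref{eq:process} is at least $\E\|\xi\|_{L^2}^2\ge c/K$.

\emph{(b)} Take $dX_t=\gamma(\lambda_t^1)\,dW_t^{AI}$ and $g=0$. Assumption~\ref{ass:nd} holds, and $\nu=0$ is again optimal. Since $\gamma$ is strictly increasing, \eqref{eq:spike} gives
\[
V^\Phi-V^{\Phi^K}=\E\int_0^T\big[\gamma(1+\xi_t)^2-\gamma(1)^2\big]dt\ge c/K.
\]

\emph{(c)} In model $k\in\{1,2\}$, take $dX_t=(1-I_{t-})a_t\,dt+\gamma(\lambda^k_t)\,dW_t^{AI}$ and $g(x)=x^2$. Given the kernels, set $d_{kj}(r)=\max_e|\Phi_{kj}(r,e)-\Psi_{kj}(r,e)|$. Choose $(k,j)$ with
\[
\|d_{kj}\|_{L^2(0,T')}\ge\tfrac14\|\overline{\Phi-\Psi}\|_{L^2(0,T')},
\]
and let $e^*(r)$ be a Borel maximizer for this entry. We work in model $k$.

The first incident time $\tau_1$ is the same for all kernels and controls. Choose $\nu=0$ and $e_t=e^*((t-\tau_1)_+)$. The two intensities are then functions of the Poisson measures alone. Let $\mathcal M^\Phi,\mathcal M^\Psi$ be the martingale parts of $X$ in the two systems; they do not depend on $a$. Put $\Xi=\mathcal M^\Phi-\mathcal M^\Psi$ and $t_1=(T-T')/2$. Choose $a_t=0$ for $t\le T-t_1$, and $a_t=\operatorname{sign}\Xi_{T-t_1}$ afterwards. This is a predictable control.

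In either system, $X_T=P+\mathcal M_T$ with $P=t_1\operatorname{sign}\Xi_{T-t_1}$. Since $\eta=2$, the risk penalty cancels $\E\mathcal M_T^2$, and $J=\E[P^2+2P\mathcal M_T]$. Therefore
\[
J^\Phi(\pi)-J^\Psi(\pi)=2t_1\E|\Xi_{T-t_1}|
=2t_1\sqrt{\frac2\pi}\;\E\Big(\int_0^{T-t_1}\big|\gamma(\lambda_t^{\Phi,k})-\gamma(\lambda_t^{\Psi,k})\big|^2dt\Big)^{1/2}.
\]
Consider the event that $\Pi^1$ and $\Pi^2$ together have exactly one point with $t\le T$ and $\theta\le1+M$, and that this point belongs to $\Pi^j$ and has $t\le t_1$ and $\theta\le1$. Its probability is $t_1e^{-2T(1+M)}$. On this event, that point is the only incident in both systems, and all intensity components lie in $[1,1+M]$. Moreover, $|\lambda_t^{\Phi,k}-\lambda_t^{\Psi,k}|=d_{kj}(t-\tau_1)$ for $t>\tau_1$. We have $\gamma'\ge(2+M)^{-2}$ on $[1,1+M]$, and $T-t_1-\tau_1\ge T'$. The square root in the last display is thus at least $(2+M)^{-2}\|d_{kj}\|_{L^2(0,T')}$ on this event, which proves (c).
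\end{proof}

\end{document}
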